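# Noise-to-State Gains under Coherent Risk, up to Universal Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the gain from the risk of the noise energy to the risk of the state energy of a Schur stable linear system. The energies are quadratic, and the risk functional is real-valued and coherent on $\mathcal L^q$. First, we show that the smallest gain valid for all such functionals is the limit of a sequence of semidefinite programs, whether or not the noise is independent. Our main result concerns martingale-difference noise with identically distributed energies. For each system and each law-invariant functional, it determines the smallest gain up to universal constants. The functional enters only through its *half-life*, the number of fair coin tosses on which a cost must be made contingent to halve its risk. We also give bounds for nonidentically distributed energies, for independent noise, and for nonlinear systems that contract a quadratic energy.

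**Index Terms:** Stochastic stability, coherent risk functionals, noise-to-state gain, martingale inequalities.

## I. Introduction

Stochastic stability theory asks how large the state of a noisy system can be in the long run. The answer governs the accuracy of tracking controllers, filters, and stochastic gradient methods. Classical answers concern moments or probabilities. Chapman and Kalogerias [1] proposed to assess the state energy with a general risk functional instead. Their main stability theorem [1, Th. 2] concerns the system

$$x_{t+1}=Ax_t+w_t,\qquad x_0=\mathbf x\in\mathbb R^n, \tag{1}$$

where $A$ is Schur stable and the $w_t$ are independent, with $|w_t|^2$ bounded in $\mathcal L^q$. For $\psi(x)=x^\top Rx$ and any real-valued coherent risk functional $\varrho$ on $\mathcal L^q$, it gives

$$\varrho(\psi(x_t))\le a\lambda^t\psi(\mathbf x)+c\,\sup_{k}\varrho(w_k^\top Ww_k), \tag{2}$$

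where $\lambda<1$ and $W$ is a Lyapunov matrix for $A$.

The coefficient $c$ in [1] is the same for every $\varrho$, and it does not benefit from cancellation between disturbances. For $A=rI_n$ with $r\in(0,1)$ and $W=R$, it is at least $(1-r)^{-2}$. Yet $(1-r^2)^{-1}$ suffices when $\varrho$ is the expectation and the noise has zero mean. We wish to know where a given risk functional lies between these two extremes, and to answer the same question for every matrix $A$.

### A. Literature related to risk-aware gains

We begin with control theory and then turn to the probabilistic results closest to ours.

Kishida [2] studied a worst-case conditional value-at-risk (CVaR) for zero-mean noise with known covariance. At level $\alpha$, the resulting offset is $1/\alpha$ times the mean-square offset. Liu, Jafarpour, and Chen [3] obtained tight high-probability bounds for Lipschitz systems with sub-Gaussian noise. Tail bounds for contractive stochastic approximation appear in [4], [5]. Recent work on risk-aware control treats classes of nonlinear systems [6] and linear-quadratic problems with coherent risk [7]. We are not aware of earlier work that determines the best coefficient in (2).

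Martingale inequalities with the correct dependence on the order of the moment are due to Pinelis [8] and Rio [9]. Johnson and Schechtman extended martingale inequalities to rearrangement-invariant spaces with finite upper Boyd index [10]. They also extended inequalities for independent sums to such spaces that contain some $\mathcal L^p$ with $p<\infty$ [11]. In the scalar case, these results already yield a gain of order $(1-r)^{-1}$ with a constant that depends on $\varrho$. Our concern is to identify that dependence, with matching lower bounds, for every system. The form of our answer is modeled on the estimates for Rademacher sums of Montgomery-Smith [12] and Dilworth and Montgomery-Smith [13].

Our proofs borrow the following ideas:

- the little Grothendieck, or $\pi/2$, theorem [14];
- the grouping of signs in [12];
- Burkholder's stopping argument [15], in the rearranged form of Bagby and Kurtz [16];
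- the exponential-quadratic recursion of risk-sensitive control [17];
- predictable rotations, as used by Kallenberg and Sztencel [18].

### B. Contributions

All risk functionals below are real-valued and coherent on $\mathcal L^q$, and all energies are quadratic. We attach numbers $\Lambda$ and $\Gamma_1\le\Gamma_2\le\dots\le\Gamma_\infty$ to a Schur stable system. The first is an $\mathcal H_2$-type sum, and the others are limits of semidefinite programs.

Our first contribution is that $\Gamma_\infty$ is exactly the best gain in the generality of [1, Th. 2], and that it remains valid without independence (Theorem 1).

Our second and main contribution concerns a law-invariant $\varrho$ with half-life $\tau$ (Definition 1). For martingale-difference noise with identically distributed energies, the best gain lies between
$$\tfrac1{14}(\Lambda+\Gamma_\tau)\qquad\text{and}\qquad 40(\Lambda+\Gamma_\tau)$$
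(Theorem 2). Without identical distributions, our upper bound loses a factor of order at most $\min\{n,\tau\}$, and an example shows that this loss can occur.

The half-life can be infinite. For independent zero-mean noise, our third contribution replaces it in the upper bounds by an explicit finite number (Theorem 3).

Finally, we treat nonlinear systems that contract a quadratic energy, for law-invariant $\varrho$ and martingale-difference noise that may depend on the state (Theorem 4). Nonlinear systems and stochastic gradient descent were proposed as future work in [1].

### C. Organization, notation, and terminology

Section II introduces the half-life. Sections III and IV treat linear and nonlinear systems. Section V contains examples, Section VI concludes, and the Appendix proves the supporting lemmas.

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_2$ for the induced matrix norm, and $\preceq$ for the semidefinite order. $\mathcal S_n^+$ denotes the positive definite $n\times n$ matrices, and matrix square roots are symmetric. The probability space $(\Omega,\mathcal F,P)$ is atomless, so it carries independent sequences with any prescribed laws. For $q\in[1,\infty)$, the dual of $\mathcal L^q$ is $\mathcal L^{q*}$. The indicator of $B$ is $\mathcal I_B$, and $z_+=\max\{z,0\}$. The symbols $\epsilon_k$ denote independent fair signs.

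## II. Risk functionals and their half-life

A real-valued coherent risk functional on $\mathcal L^q$ is precisely a map of the form

$$\varrho(Z)=\sup_{\xi\in\mathcal A}E(Z\xi), \tag{3}$$

where $\mathcal A$ is a nonempty family of probability densities with $\|\xi\|_{q*}\le K$ for some $K\in[1,\infty)$ [19, Ch. 6.3]. For a random vector $Y$ with $|Y|^2\in\mathcal L^q$, put
$$\|Y\|_\varrho:=\varrho(|Y|^2)^{1/2}.$$
By (3), this is a seminorm. It is monotone in $|Y|$ and equals $|Y|$ when $Y$ is deterministic.

For $Z\ge0$ and $\alpha\in(0,1]$,

$$\mathrm{CVaR}_\alpha(Z)=\min_{z\ge0}\Big(z+\tfrac1\alpha E\big((Z-z)_+\big)\Big). \tag{4}$$

We denote the associated seminorm by $\|\cdot\|_{(\alpha)}$. Since $Z\le z+(Z-z)_+$,

$$E(Z\mid B)\le \mathrm{CVaR}_\alpha(Z)\quad\text{whenever }P(B)\ge\alpha. \tag{5}$$

The functional $\varrho$ is *law-invariant* if $\varrho(Z)$ depends only on the law of $Z$. In that case, Kusuoka's theorem [20], [21] provides a family $\mathcal M$ of probability measures on $(0,1]$ such that

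$$\varrho(Z)=\sup_{\mu\in\mathcal M}\int\mathrm{CVaR}_\alpha(Z)\,\mu(d\alpha). \tag{6}$$

Jensen's inequality in (4) then gives, for $Z\ge0$ and every sub $\sigma$-algebra $\mathcal G$,

$$E(Z)\le\varrho(E(Z\mid\mathcal G))\le\varrho(Z). \tag{7}$$

For an integer $m\ge0$, let $Z^{[m]}$ have the law of $Z\mathcal I_B$, where $B$ is independent of $Z$ and $P(B)=2^{-m}$.

**Definition 1 (Half-life).** The half-life $\tau$ of a law-invariant $\varrho$ is the least integer $m\ge1$ such that $\varrho(Z^{[m]})\le\frac12\varrho(Z)$ for every nonnegative $Z\in\mathcal L^q$. If there is no such integer, then $\tau=\infty$.

Iteration gives $\varrho(Z^{[j\tau]})\le2^{-j}\varrho(Z)$. Finiteness of $\tau$ is the Boyd index condition of [10]. The index itself is too coarse for our purpose, because it is the same for every $\mathrm{CVaR}_\alpha$.

**Example 1 (CVaR).** The half-life of $\mathrm{CVaR}_\alpha$ is $\lceil\log_2(2/\alpha)\rceil$. Indeed, $\mathrm{CVaR}_\alpha(Z^{[m]})\le E(Z)/(2^m\alpha)$, which suffices when $2^m\alpha\ge2$. When $2^m\alpha<2$, the cost $Z=1$ gives $\mathrm{CVaR}_\alpha(Z^{[m]})=\min\{1,2^{-m}/\alpha\}>\frac12$. In particular, the expectation has $\tau=1$.

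**Example 2 (Mean-upper-semideviation).** Let $\varrho(Z)=E(Z)+\beta\|(Z-E(Z))_+\|_q$ with $\beta\in(0,1]$. For $Z\ge0$,
$$\max\{E(Z),\beta\|Z\|_q\}\le\varrho(Z)\le E(Z)+\beta\|Z\|_q .$$
Hence $\varrho(Z^{[m]})\le2^{1-m/q}\varrho(Z)$. Also, $Z=1$ gives $\beta2^{-j\tau/q}\le2^{-j}$ for all $j$. Therefore $q\le\tau\le\lceil2q\rceil$.

**Example 3 (Infinite half-life).** Let $\varrho=\sum_{j\ge1}p_j\mathrm{CVaR}_{\alpha_j}$, where $\alpha_j=2^{-4^j}$ and the probabilities $p_j$ are proportional to $\alpha_j^{2/3}$. This functional is real-valued on $\mathcal L^2$, since $|\mathrm{CVaR}_\alpha(Z)|\le\alpha^{-1/2}\|Z\|_2$. Fix $m$, and let $Z$ be the indicator of an event of probability $2^m\alpha_j$. Then
$$\varrho(Z^{[m]})\ge\sum_{i\ge j}p_i,\qquad \varrho(Z)\le\sum_{i\ge j}p_i+2^m\alpha_j^{3/4}.$$
The ratio of these bounds tends to one as $j\to\infty$, so $\tau=\infty$.

For independent noise we will also use the finite number

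$$\tau_0:=\lceil q\log_2(4K)\rceil . \tag{8}$$

## III. Risk-aware gains of stochastic linear systems

Throughout this section, $A$ in (1) is Schur stable, $R,W\in\mathcal S_n^+$ are arbitrary, and $\psi(x)=x^\top Rx$. A noise process is *admissible* if $|w_t|^2\in\mathcal L^q$ for every $t$ and
$$b':=\sup_t\varrho(w_t^\top Ww_t)<\infty .$$
It is *centered* if, for some filtration $(\mathcal F_t)$, each $w_t$ is $\mathcal F_{t+1}$-measurable and $E(w_t\mid\mathcal F_t)=0$.

With $G_k:=R^{1/2}A^kW^{-1/2}$ and $\tilde w_t:=W^{1/2}w_t$, we have

$$R^{1/2}x_t=R^{1/2}A^t\mathbf x+y_t,\qquad y_t:=\sum_{k=0}^{t-1}G_k\tilde w_{t-1-k}. \tag{9}$$

**Definition 2 (Gain).** Given $\varrho$, the gain of a class of admissible noise processes is the smallest $c\ge0$ such that $\limsup_t\varrho(\psi(x_t))\le cb'$ for every process in the class.

We prove lower bounds for this asymptotic quantity. We prove upper bounds in the stronger form

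$$\varrho(\psi(x_t))^{1/2}\le\psi(A^t\mathbf x)^{1/2}+(cb')^{1/2},\qquad t\ge1,\ \mathbf x\in\mathbb R^n. \tag{10}$$

By (9), this follows from $\|y_t\|_\varrho^2\le cb'$. For any $\varepsilon>0$, squaring (10) gives (2) with coefficient $(1+\varepsilon)c$, any rate $\lambda$ above the squared spectral radius of $A$, and a suitable $a$. By (3), the same bound holds for $E(\psi(x_t)\xi)$ for every $\xi\in\mathcal A$.

**Definition 3 (System parameters).** Put $\Lambda:=\sum_{k\ge0}|G_k|_2^2$. For $T\in\mathbb N$ and $m\in\mathbb N\cup\{\infty\}$, put

$$\Gamma_{m,T}:=\max\Big\{E\Big|\sum_{k<T}G_ku_k\Big|^2:\ E|u_k|^2\le1\text{ for all }k,\ \sum_{k<T}E|u_k|^2\le m\Big\}, \tag{11}$$

where $u_0,\dots,u_{T-1}$ are arbitrarily dependent random vectors. Put $\Gamma_m:=\sup_T\Gamma_{m,T}$.

Problem (11) is a semidefinite program in the second-moment matrix of $u=(u_0,\dots,u_{T-1})$. By Minkowski's inequality,
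$$0\le\Gamma_m^{1/2}-\Gamma_{m,T}^{1/2}\le\varepsilon_T:=\sum_{k\ge T}|G_k|_2,$$
and $\varepsilon_T$ decays geometrically.

We first find the best form of (2) that holds for all coherent functionals at once.

**Theorem 1 (Arbitrary noise).** The following statements hold:

1. For every real-valued coherent $\varrho$ on $\mathcal L^q$ and every admissible noise process, (10) holds with $c=\Gamma_\infty$.
2. For every $c\in[0,\Gamma_\infty)$, there are a real-valued coherent $\varrho$ on $\mathcal L^1$ and an independent, uniformly bounded, zero-mean noise process with $\limsup_t\varrho(\psi(x_t))>cb'$.
3. For every real-valued coherent $\varrho$, the gain of the class of bounded deterministic disturbances is at least $\frac2\pi\Gamma_\infty$.

**Remark 1 (Discussion of Theorem 1).** The second item stays within the assumptions of [1, Th. 2]. Thus the coefficient given there is at least $\Gamma_\infty$ for the same $W$. The second item also shows that independence and zero mean do not help without a restriction on $\varrho$. By the third item, a restriction on $\varrho$ alone can improve the gain by at most a factor $\pi/2$.

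*Proof.* Part 1: Apply Lemma 1 (Appendix) with $m=T=t$. It gives weights $d_k\ge0$ with $\sum_kd_k\le\Gamma_\infty$ and $|y_t|^2\le\sum_kd_k|\tilde w_{t-1-k}|^2$. By (3), $\|y_t\|_\varrho^2\le\Gamma_\infty b'$.

All our lower bounds use the following consequence of (9) and the triangle inequality. If $b'\le1$, then

$$\limsup_t\varrho(\psi(x_t))^{1/2}\ge\inf_{j\ge1}\Big\|\sum_{k<T}G_k\tilde w_{jT-1-k}\Big\|_\varrho-\varepsilon_T. \tag{12}$$

Part 2: Write an optimal second-moment matrix for $\Gamma_{\infty,T}$ as $\frac1N\sum_{i\le N}z_iz_i^\top$. Choosing $u=\pm z_i$ with a uniform index and a fair sign gives a symmetric, finitely supported maximizer of (11). Its law has a bounded density $\ell$ with respect to the product of the laws of $u_0,\dots,u_{T-1}$.

Take the $\tilde w_t$ independent, with $\tilde w_{jT-1-k}$ distributed as $u_k$. Define
$$\xi_j:=\ell(\tilde w_{jT-1},\dots,\tilde w_{jT-T}),\qquad\varrho(Z):=\sup_{j\ge1}E(Z\xi_j).$$
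This functional has the form (3) with $q=1$. Under $\xi_j\,dP$, each individual $\tilde w_t$ keeps its law, so $b'\le1$. Under the same measure, the $j$th block has the law of $u$. Hence the right side of (12) is at least $\Gamma_{\infty,T}^{1/2}-\varepsilon_T$, which exceeds $c^{1/2}$ for large $T$.

Part 3: Take $v$ and $\theta_k$ from Lemma 1 with $m=T$. Choose unit vectors $e_k$ with $v^\top G_ke_k=|G_k^\top v|$, and set $\tilde w_{jT-1-k}=\theta_ke_k$. The right side of (12) is at least $(\frac2\pi\Gamma_{\infty,T})^{1/2}-\varepsilon_T$. Let $T\to\infty$. ∎

We now combine centering with law invariance. The gain then depends on the functional through its half-life.

**Theorem 2 (Centered noise).** Let $\varrho$ be a law-invariant real-valued coherent risk functional on $\mathcal L^q$ with half-life $\tau\in\mathbb N\cup\{\infty\}$. The following statements hold:

1. If the noise is admissible and centered, and the energies $w_t^\top Ww_t$ are identically distributed, then (10) holds with
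$$c=40(\Lambda+\Gamma_\tau).$$
If $\varrho$ is a CVaR, the energies need not be identically distributed.
2. The gain of the class of admissible centered processes with identically distributed energies is at least
$$\tfrac1{14}(\Lambda+\Gamma_\tau).$$
If $\varrho$ is a CVaR, the independent processes in this class suffice.
3. For every admissible centered process, (10) holds with $c=73\min\{\tau\Lambda,\ n\Gamma_\tau\}$.

**Remark 2 (Discussion of Theorem 2).** The constants do not depend on the system, its dimension, or the functional. The term $\Lambda$ accounts for mean-square fluctuations. The term $\Gamma_\tau$ is the response to an adversary who may spend one unit of mean energy per step and $\tau$ units in total. In this sense, risk aversion amounts to granting an adversary the budget $\tau$.

The first item covers stationary martingale differences and requires no bounds on conditional variances or conditional tails. Noise that is not centered can be split into its conditional mean and a centered remainder. By linearity, Theorems 1 and 2 then apply to the two pieces separately.

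*Proof.* For Parts 1 and 3, the case $\tau=\infty$ follows from Theorem 1, so we assume $\tau<\infty$ there.

Part 1: Apply Lemma 1 with $T=t$ and $m=\tau$, and split $y_t=y'+y''$ according to whether the lag $k$ belongs to $J$. As in Part 1 of Theorem 1,

$$\|y'\|_\varrho^2\le\Gamma_\tau b'. \tag{13}$$

Apply Lemma 5 to $y''$ with $\zeta_j=\tilde w_{j-1}$ for $j=1,\dots,t$. Here $F_j=G_{t-j}$ if $t-j\notin J$, and $F_j=0$ otherwise. The quantities in that lemma satisfy $h\le\Lambda b'$ and, by Lemma 1, $s\le\Gamma_\tau b'/\tau$. Therefore
$$\|y_t\|_\varrho\le3\sqrt{\Lambda b'}+5.5\sqrt{\Gamma_\tau b'}.$$
The Cauchy–Schwarz inequality and $3^2+5.5^2<40$ give the claim.

Part 2: We specify a block $(u_0,\dots,u_{T-1})$ and let the blocks $(\tilde w_{jT-1},\dots,\tilde w_{jT-T})$ be independent copies of it. Each of our blocks has the form
$$u_k=\sqrt Z\,\epsilon_ke_k,$$
where the $e_k$ are deterministic unit vectors, $Z\ge0$ is independent of the signs, and $\varrho(Z)=1$. The resulting process is centered for the filtration generated by all copies of $Z$ and the past signs. Every energy has the law of $Z$, so $b'=1$. If $Z=1$, the process is independent.

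First, take $Z=1$ and choose $e_k$ with $|G_ke_k|=|G_k|_2$. By (7), $\|\sum_kG_ku_k\|_\varrho^2\ge\sum_{k<T}|G_k|_2^2$. Letting $T\to\infty$ in (12) shows that the gain is at least $\Lambda$.

Second, let $m\in\mathbb N$, and take $v$ and $\theta_k$ from Lemma 1. Choose $e_k$ with $v^\top G_ke_k=a_k:=|G_k^\top v|$. Let $S=\sum_ka_k\epsilon_k$, and let $B$ be the event from Lemma 2, so that $P(B)=2^{-i}$ with $i<m$. We have $|\sum_kG_ku_k|^2\ge ZS^2\mathcal I_B$. Conditioning on $(Z,\mathcal I_B)$ and using (7) yields

$$\Big\|\sum_{k<T}G_ku_k\Big\|_\varrho^2\ge E(S^2\mid B)\,\varrho(Z^{[i]})\ge\frac{\Gamma_{m,T}}{2\pi}\,\varrho(Z^{[i]}). \tag{14}$$

Take $m=\min\{\tau,T\}$, for which $\Gamma_{m,T}=\Gamma_{\tau,T}$. Since $i<\tau$, Definition 1 provides $Z\ge0$ with $\varrho(Z)=1$ and $\varrho(Z^{[i]})>\frac12$. We may take $Z=1$ if $i=0$ or, by Example 1, if $\varrho$ is a CVaR. By (12), the gain is at least $\Gamma_\tau/(4\pi)$. The two lower bounds and $1+4\pi<14$ give the claim.

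Part 3: Now Lemma 5 applies with $s=h$, and its bound is at most $7.5\sqrt{\tau h}$. For the whole sum $y_t$, this is at most $7.5\sqrt{\tau\Lambda b'}$. For $y''$, we have
$$h\le b'\,\mathrm{tr}\Big(\sum_{k\notin J}G_kG_k^\top\Big)\le n\Gamma_\tau b'/\tau .$$
Together with (13), this gives $\|y_t\|_\varrho\le8.5\sqrt{n\Gamma_\tau b'}$. Finally, $8.5^2<73$. ∎

When $\tau=\infty$, Theorem 2 shows that centering improves on $\Gamma_\infty$ by at most a universal factor. Under the independence assumed in [1], however, a finite budget always suffices.

**Theorem 3 (Independent noise).** Let $\varrho$ be as in Theorem 2, and let $\tau_0$ be given by (8).

1. For admissible, independent, zero-mean noise, (10) holds with $c=104\min\{\tau_0\Lambda,n\Gamma_{\tau_0}\}$. If the energies are also identically distributed, then it holds with $c=68(\Lambda+\Gamma_{\tau_0})$.
2. Let $K\ge2$, and let $\mathcal A$ in (3) consist of all densities with $\|\xi\|_{q*}\le K$. Then the gain of the class of independent zero-mean processes with $w_t^\top Ww_t=1$ is at least $\frac1{52}(\Lambda+\Gamma_{\tau_0})$.

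*Proof.* Part 1: Use the natural filtration, and repeat Parts 1 and 3 of the previous proof with $\tau_0$ in place of $\tau$ and (20) in place of (19). The constants become $5+(1+\sqrt{48})^2<68$ and $(1+\sqrt5+\sqrt{48})^2<104$.

Part 2: This functional is law-invariant, because each $\xi$ in (3) may be replaced by $E(\xi\mid Z)\in\mathcal A$. Suppose that $P(B)=2^{-i}$ with $i<\tau_0$. Then $P(B)^{-1/q}\le4K$, so the density $\frac78+\mathcal I_B/(8P(B))$ has $\mathcal L^{q*}$ norm at most $\frac78+\frac K2\le K$. Hence $\varrho(\mathcal I_B)\ge\frac18$.

By (12) and (14) with $Z=1$ and $m=\tau_0$, the gain is at least $\Gamma_{\tau_0}/(16\pi)$. It is at least $\Lambda$ as before, and $1+16\pi<52$. ∎

## IV. Risk-aware gains of contracting nonlinear systems

Let $\psi(x)=x^\top Rx$ with $R\in\mathcal S_n^+$, and let $r\in(0,1)$. Consider

$$x_{t+1}=f_t(x_t)+w_t,\qquad x_0=\mathbf x, \tag{15}$$

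where each $f_t$ is Borel-measurable and $\psi(f_t(x))\le r^2\psi(x)$ for every $x$. We measure the noise with $W=R$.

**Theorem 4 (Nonlinear stability).** Let $\varrho$ be as in Theorem 2. Suppose that the noise in (15) is centered, with $|w_t|^2\in\mathcal L^q$ for every $t$.

1. If the noise is admissible, then
$$\varrho(\psi(x_t))^{1/2}\le r^t\psi(\mathbf x)^{1/2}+(57\,c_rb')^{1/2},\qquad c_r:=\min\Big\{\frac{\tau}{1-r^2},\frac1{(1-r)^2}\Big\}.$$
For $f_t(x)=rx$, the gain of the class of admissible centered processes is at least $c_r/56$.
2. Suppose that $\tau<\infty$ and $\varrho(\psi(w_t))\le\kappa\,\varrho(\psi(x_t))+b$ for every $t$, where $\kappa,b\ge0$. If $\lambda:=r^2+113\tau\kappa<1$, then
$$\varrho(\psi(x_t))\le2\lambda^t\psi(\mathbf x)+\frac{113\,\tau b}{1-\lambda}.$$

**Remark 3 (Discussion of Theorem 4).** Fix $\varrho$ and let $r\to1$. The worst gain over the systems (15) with centered noise has order $(1-r)^{-1}$ if $\tau<\infty$, and order $(1-r)^{-2}$ otherwise. No intermediate order occurs.

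*Proof.* After a change of coordinates, $R=I_n$. We dominate (15) pathwise by a linear system in $\mathbb R^{n+1}$. Put $z_0=(\mathbf x,0)$ and
$$g_t:=\Big(f_t(x_t),\ \sqrt{r^2|z_t|^2-|f_t(x_t)|^2}\Big),\qquad z_{t+1}:=g_t+(w_t,0).$$
The first $n$ coordinates of $z_t$ form $x_t$, so the square root is defined. Also, $|g_t|=r|z_t|$.

Put $\hat z_0=z_0$. Given $|\hat z_t|=|z_t|$, let $O_t$ be the reflection that maps $g_t$ to $r\hat z_t$, or the identity if these vectors coincide. Define
$$\hat z_{t+1}:=O_tz_{t+1}=r\hat z_t+O_t(w_t,0).$$
Then $|\hat z_t|=|z_t|\ge|x_t|$ for every $t$. The matrix $O_t$ is $\mathcal F_t$-measurable, so the vectors $O_t(w_t,0)$ are martingale differences with norms $|w_t|$. If $\tau<\infty$, Lemma 5 gives

$$\|x_t\|_\varrho\le r^t|\mathbf x|+7.5\Big(\tau\sum_{k<t}r^{2(t-1-k)}\|w_k\|_\varrho^2\Big)^{1/2}. \tag{16}$$

Part 1: The triangle inequality in (15) gives $\|x_t\|_\varrho\le r^t|\mathbf x|+\sqrt{b'}/(1-r)$. This and (16) prove the upper bound. For $f_t(x)=rx$, we have $G_k=r^kI_n$. In (11), take $u_k=r^ke$ for a fixed vector $e$ with $|e|^2=\min\{1,\tau(1-r^2)\}$. This gives $\Gamma_\tau\ge|e|^2/(1-r^2)^2\ge c_r/4$. Theorem 2 now gives the lower bound.

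Part 2: Define $S_0=2|\mathbf x|^2$ and $S_{t+1}=r^2S_t+113\tau\|w_t\|_\varrho^2$. Squaring (16) gives $\|x_t\|_\varrho^2\le S_t$. Hence $S_{t+1}\le\lambda S_t+113\tau b$, and the claim follows by induction. ∎

## V. Illustrative examples

**Illustration 1 (Comparison with earlier offsets).** Let $r>0$ be the spectral radius of $A$. In [1, Th. 2], one has $W=R^{1/2}HR^{1/2}$ with $H\in\mathcal S_n^+$, a number $\eta\in(0,1)$ with $A^\top WA\preceq(1-\eta)W$, and
$$c=\frac{\lambda}{\lambda_{\min}(H)(1-\lambda)(\lambda-1+\eta)},\qquad\lambda\in(1-\eta,1).$$
The arithmetic-geometric mean inequality and $r\le\sqrt{1-\eta}$ give
$$(1-\lambda)(\lambda-1+\eta)/\lambda\le(1-\sqrt{1-\eta})^2\le(1-r)^2 .$$
Since $W\succeq\lambda_{\min}(H)R$, the offset in [1] is at least $(1-r)^{-2}\sup_t\varrho(\psi(w_t))$ for every choice of $H$ and $\lambda$.

First, take $A=\mathrm{diag}(r,0)$, $R=\mathrm{diag}((1-r)^2,1)$, and $w_t=(1,1)^\top$. The offset in [1] is at least $(1-r)^{-2}$. With $W=I_2$, Theorem 1 gives $\Gamma_\infty b'\le2(\sum_k|G_k|_2)^2\le8$.

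Next, take $A=rI_n$, $R=W=I_n$, $\varrho=\mathrm{CVaR}_\alpha$, and i.i.d. zero-mean noise with $|w_t|=1$. The available asymptotic offsets are as follows.

| Result | Offset |
|---|---|
| [1, Th. 2] | at least $(1-r)^{-2}$ |
| [2, Lemma 3.2] | $\alpha^{-1}(1-r^2)^{-1}$ |
| Theorem 4 | at most $57\lceil\log_2(2/\alpha)\rceil(1-r^2)^{-1}$ |

For $\alpha=1-r\to0$, the first two grow at least like $\alpha^{-2}$, while the third has order $\alpha^{-1}\log(1/\alpha)$.

**Illustration 2 (Nonidentically distributed energies).** We show that the loss in the third item of Theorem 2 can occur. Given $p\in\mathbb N$, let $\varrho$ be the spectral risk functional on $\mathcal L^{2p}$ with
$$\varrho(Z)=\int_0^\infty P(Z>z)^{1/p}\,dz,\qquad Z\ge0 .$$
Then $\varrho(Z^{[m]})=2^{-m/p}\varrho(Z)$, so $\tau=p$.

For $i=1,\dots,n$, put $N_i=2^ip$. Take $A=\mathrm{diag}(e^{-1/N_i})$, $R=\mathrm{diag}(1/N_i)$, and $W=I_n$. Since $N_i(1-e^{-2/N_i})\ge1$, we have $\sum_kG_kG_k^\top\preceq I_n$. Thus $\Lambda\le n$ and $\Gamma_\tau\le p$.

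Choose events $D_1,\dots,D_n$, jointly independent of the signs, with $P(D_i)=2^{-ip}$. For $N_i\le k<2N_i$, let $u_k$ be $2^{i/2}\mathcal I_{D_i}\epsilon_k$ times the $i$th coordinate vector. Set $u_k=0$ for all other $k$. Then $\|u_k\|_\varrho\le1$ and
$$\Big|\sum_kG_ku_k\Big|^2=\sum_i2^i\mathcal I_{D_i}S_i^2,\qquad S_i:=N_i^{-1/2}\sum_{N_i\le k<2N_i}e^{-k/N_i}\epsilon_k .$$
Lemma 2 with $\theta_k=2^{-i/2}$ and $m=p$ gives events $B_i$, determined by disjoint sets of signs, with $P(B_i)\ge2^{-p}$ and $E(S_i^2\mid B_i)\ge e^{-4}p/4$. Conditioning on all the $D_i$ and $B_i$, and using (7), we obtain
$$\Big\|\sum_kG_ku_k\Big\|_\varrho^2\ge\frac{p}{4e^4}\,\varrho\Big(\sum_i2^i\mathcal I_{D_i\cap B_i}\Big)\ge\frac p{4e^4}\sum_{i=1}^n2^{i-1}2^{-i-1}=\frac{np}{16e^4}.$$
The second inequality integrates over $z\in[2^{i-1},2^i)$ for each $i$. Repeating independent copies of this block and letting $T\to\infty$ in (12), we see that the gain of centered noise has order $np$. In contrast, $\Lambda+\Gamma_\tau\le n+p$.

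**Illustration 3 (Stochastic gradient descent).** Let $\phi$ be $\mu_0$-strongly convex, with an $L_0$-Lipschitz gradient and its minimizer at the origin. Consider
$$x_{t+1}=x_t-\eta(\nabla\phi(x_t)+\zeta_t),\qquad 0<\eta<1/L_0 .$$
This is (15) with $R=I_n$ and $r=1-\eta\mu_0$. Suppose that $\tau<\infty$, that $(\zeta_t)$ is centered with $|\zeta_t|^2\in\mathcal L^q$, and that $\varrho(|\zeta_t|^2)\le\kappa_0\varrho(|x_t|^2)+b_0$. If $226\tau\kappa_0\eta\le\mu_0$, then Theorem 4 gives
$$\varrho(|x_t|^2)\le2(1-\eta\mu_0/2)^t|\mathbf x|^2+226\,\tau\eta\,b_0/\mu_0 .$$
The residual risk vanishes linearly with the step size. A gain of $(1-r)^{-2}$ would leave the offset $b_0/\mu_0^2$ for every step size, even when $\kappa_0=0$.

## VI. Conclusion

For a Schur stable linear system, the best gain valid for all real-valued coherent risk functionals is $\Gamma_\infty$. For a law-invariant functional and centered noise with identically distributed energies, the best gain is $\Lambda+\Gamma_\tau$ up to universal constants.

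We have not optimized these constants, so earlier bounds may be numerically smaller for rapidly decaying systems. Two cases also remain incomplete. For independent noise, our bounds match for CVaR and in the worst case over functionals with given $q$ and $K\ge2$, but we do not determine the gain of every individual functional. For nonidentically distributed centered noise, we determine the gain of a general pair of system and functional only within a factor of order $\min\{n,\tau\}$.

## Appendix

The first lemma combines semidefinite duality with a weighted form of the $\pi/2$ theorem [14]. All its indices range over $\{0,\dots,T-1\}$.

**Lemma 1.** Let $m,T\in\mathbb N$.

1. There are weights $d_k\ge0$ and an index set $J$ such that $|\sum_kG_kz_k|^2\le\sum_kd_k|z_k|^2$ for all $z_k\in\mathbb R^n$, and
$$\sum_{k\in J}d_k\le\Gamma_m,\qquad\sum_{k\notin J}G_kG_k^\top\preceq\frac{\Gamma_m}mI_n .$$
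If $m\ge T$, then $J$ contains every index.
2. There are a unit vector $v$ and numbers $\theta_k\in[0,1]$ with $\sum_k\theta_k^2\le m$ and $\big(\sum_k\theta_k|G_k^\top v|\big)^2\ge\frac2\pi\Gamma_{m,T}$.

*Proof.* Part 1: We may assume $m\le T$. With $G=[G_0\ \cdots\ G_{T-1}]$, problem (11) maximizes $\mathrm{tr}(G^\top GX)$ over $X\succeq0$ with $\mathrm{tr}(X_{kk})\le1$ and $\mathrm{tr}(X)\le m$. It is bounded and strictly feasible. Strong duality gives $\delta,\delta_k\ge0$ with
$$m\delta+\sum_k\delta_k=\Gamma_{m,T},\qquad G^\top G\preceq\mathrm{diag}\big((\delta+\delta_k)I_n\big).$$
Put $d_k=\delta+\delta_k$, and let $J$ index the $m$ largest weights. Their sum is at most $\Gamma_m$, so every other weight is at most $\Gamma_m/m$. Hence the block row $[G_k]_{k\notin J}$ has squared norm at most $\Gamma_m/m$.

Part 2: Let $u$ maximize (11), and put $\theta_k=(E|u_k|^2)^{1/2}$ and $y=\sum_kG_ku_k$. Let $g$ be a zero-mean Gaussian vector with covariance $E(yy^\top)$.

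Every zero-mean Gaussian vector $Y$ satisfies $(E|Y|^2)^{1/2}\le\sqrt{\pi/2}\,E|Y|$, since $E|Y|\ge(\sum_i(E|Y_i|)^2)^{1/2}$. With $D=\max_{|v|=1}\sum_k\theta_k|G_k^\top v|$, it follows that
$$\Gamma_{m,T}=\sum_kE(u_k^\top G_k^\top y)\le\sum_k\theta_k\big(E|G_k^\top g|^2\big)^{1/2}\le\sqrt{\pi/2}\,D\,E|g|\le\sqrt{\pi/2}\,D\,\Gamma_{m,T}^{1/2}.$$
Thus $D^2\ge\frac2\pi\Gamma_{m,T}$. ∎

The next lemma adapts an argument from [12]. It uses Szarek's inequality [22], which states that $E|\sum_ka_k\epsilon_k|\ge(\frac12\sum_ka_k^2)^{1/2}$.

**Lemma 2.** Let $a_k\ge0$ and $\theta_k\in[0,1]$ be finite sequences with $\sum_k\theta_k^2\le m\in\mathbb N$, and put $S=\sum_ka_k\epsilon_k$. There is an event $B$, determined by the signs, such that $P(B)=2^{-i}$ for some $i\in\{0,\dots,m-1\}$ and
$$E(S^2\mid B)\ge\tfrac14\Big(\sum_ka_k\theta_k\Big)^2 .$$

*Proof.* Form consecutive groups of indices, closing a group as soon as its sum of $\theta_k^2$ exceeds one. This produces $j\le m$ nonempty groups $C_1,\dots,C_j$, each with sum at most two.

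Put $S_l=\sum_{k\in C_l}a_k\epsilon_k$. Let $\eta_l$ be the sign of $S_l$, or the first sign in $C_l$ if $S_l=0$. By symmetry, the $\eta_l$ are independent fair signs, independent of $(|S_1|,\dots,|S_j|)$. The event $B=\{\eta_1=\dots=\eta_j\}$ has probability $2^{-(j-1)}$, and
$$E(|S|\mid B)=\sum_lE|S_l|\ge\sum_l\Big(\tfrac12\sum_{k\in C_l}a_k^2\Big)^{1/2}\ge\tfrac12\sum_ka_k\theta_k .$$
The last step is the Cauchy–Schwarz inequality in each group. Jensen's inequality completes the proof. ∎

In the remaining lemmas, $(\mathcal G_k)_{k=0}^N$ is a filtration, $E_k:=E(\cdot\mid\mathcal G_k)$, and $F_1,\dots,F_N$ are deterministic square matrices of any common size. Stopping times take values in $\{0,\dots,N\}\cup\{\infty\}$.

**Lemma 3.** Let $\hat u_1,\dots,\hat u_N$ be adapted random vectors, and let $\beta_k,\gamma_k\ge0$ be constants. Suppose that $|\hat u_k|\le2\beta_k$ and
$$E_{k-1}\exp(z^\top\hat u_k)\le\exp(\gamma_k|z|^2/2)$$
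for every bounded $\mathcal G_{k-1}$-measurable $z$. Put $\hat h=\sum_k\beta_k^2|F_k|_2^2$ and $\hat s=\lambda_{\max}(\sum_k\gamma_kF_kF_k^\top)$. Let $\alpha\in(0,1]$ and $L\ge1$, and let $\sigma$ be a stopping time with $P(\sigma<\infty)\le\alpha e^L$. Then $U:=\sum_{k>\sigma}F_k\hat u_k$ satisfies
$$\|U\|_{(\alpha)}\le2\sqrt{\hat h}+\sqrt{2L\hat s}.$$

*Proof.* Fix $\theta>0$. Put $D_k=2\theta\gamma_kF_kF_k^\top$ and $Q_k=(I+\sum_{i\le k}D_i)^{-1}$. Then $(1+2\theta\hat s)^{-1}I\preceq Q_k\preceq I$, and
$$Q_{k-1}=Q_k+Q_kD_kQ_k+Q_kD_kQ_{k-1}D_kQ_k\succeq Q_k+Q_kD_kQ_k .$$
Let $z$ be bounded and $\mathcal G_{k-1}$-measurable. Expanding the quadratic form and applying the hypothesis to the cross term gives
$$\begin{aligned}E_{k-1}\exp\big(\theta(z+F_k\hat u_k)^\top Q_k(z+F_k\hat u_k)\big)&\le\exp\big(\theta z^\top(Q_k+Q_kD_kQ_k)z+4\theta\beta_k^2|F_k|_2^2\big)\\&\le\exp\big(\theta z^\top Q_{k-1}z+4\theta\beta_k^2|F_k|_2^2\big).\end{aligned}$$
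On $\{\sigma=j\}$, iterate this from $k=N$ down to $k=j+1$, and then sum over $j$. With $\vartheta=\theta/(1+2\theta\hat s)$, we obtain
$$E\big(\mathcal I_{\{\sigma<\infty\}}e^{\vartheta|U|^2}\big)\le\alpha\,e^{L+4\theta\hat h}.$$

Put $z_0=(L+4\theta\hat h-1)/\vartheta\ge0$. Since $x_+\le e^{x-1}$, and $U=0$ on $\{\sigma=\infty\}$, we have $E((|U|^2-z_0)_+)\le\alpha/\vartheta$. By (4),
$$\|U\|_{(\alpha)}^2\le z_0+1/\vartheta=(1+2\theta\hat s)(4\hat h+L/\theta).$$
The infimum over $\theta>0$ is $(2\sqrt{\hat h}+\sqrt{2L\hat s})^2$. ∎

From now on, $\zeta_1,\dots,\zeta_N$ are square-integrable martingale differences for $(\mathcal G_k)$, and $y:=\sum_kF_k\zeta_k$. The next lemma is the key step. It bounds the risk of $|y|^2$ by the risk of $(|y|^2)^{[m]}$ and noise terms, with coefficients that do not depend on the level $\alpha$.

**Lemma 4.** For $\alpha\in(0,1]$, put $c_k=\mathrm{CVaR}_\alpha(|\zeta_k|^2)$ and
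$$h_\alpha=\sum_kc_k|F_k|_2^2,\qquad s_\alpha=\lambda_{\max}\Big(\sum_kc_kF_kF_k^\top\Big).$$
For every integer $m\ge2$,

$$\|y\|_{(\alpha)}\le\mathrm{CVaR}_\alpha\big((|y|^2)^{[m]}\big)^{1/2}+\sqrt{5h_\alpha}+\big(1+\sqrt{2m\ln2}\big)\sqrt{s_\alpha}. \tag{17}$$

If every $E_{k-1}|\zeta_k|^2$ is deterministic, then also

$$\|y\|_{(\alpha)}\le\sqrt{5h_\alpha}+\big(32m\,s_\alpha+4m\,\alpha^{-1/m}s_1\big)^{1/2}, \tag{18}$$

where $s_1$ is $s_\alpha$ at $\alpha=1$.

*Proof.* First, we truncate. Let $\beta_k^2$, with $\beta_k\ge0$, minimize (4) for $Z=|\zeta_k|^2$. Let $u_k$ be the projection of $\zeta_k$ onto the ball of radius $\beta_k$, and put $v_k=\zeta_k-u_k$. Then $\beta_k^2\le c_k$ and
$$E|v_k|^2\le E\big((|\zeta_k|^2-\beta_k^2)_+\big)=\alpha(c_k-\beta_k^2).$$
Put $\hat u_k=u_k-E_{k-1}u_k$ and $\hat v_k=v_k-E_{k-1}v_k$. Then $\zeta_k=\hat u_k+\hat v_k$ and $|\hat u_k|\le2\beta_k$.

For a stopping time $\sigma$, let $U$ and $\hat h$ be as in Lemma 3, and put
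$$V:=\sum_k\mathcal I_{\{\sigma=k\}}F_kv_k+\sum_k\mathcal I_{\{\sigma<k\}}F_k\hat v_k .$$
These $2N$ terms are pairwise orthogonal in $\mathcal L^2$, either by disjointness of supports or by the martingale property. Since $E_{k-1}|\hat v_k|^2\le E_{k-1}|v_k|^2$,
$$E|V|^2\le\sum_k|F_k|_2^2\,E\big(\mathcal I_{\{\sigma\le k\}}|v_k|^2\big)\le\alpha(h_\alpha-\hat h).$$
Taking $z=0$ in (4) gives $\|V\|_{(\alpha)}^2\le h_\alpha-\hat h$. Thus, whenever Lemma 3 applies,
$$\|U+V\|_{(\alpha)}\le\sqrt{h_\alpha-\hat h}+2\sqrt{\hat h}+\sqrt{2L\hat s}\le\sqrt{5h_\alpha}+\sqrt{2L\hat s}.$$

Second, we prove (17). Hoeffding's lemma permits $\gamma_k=\beta_k^2$, so $\hat s\le s_\alpha$. Take $L=m\ln2\ge1$. If $2^m\alpha>1$, choose $\sigma=0$. Then Lemma 3 applies and $y=U+V$, so (17) follows.

If $2^m\alpha\le1$, define $a\ge0$ by
$$a^2:=\mathrm{CVaR}_{2^m\alpha}(|y|^2)=\mathrm{CVaR}_\alpha\big((|y|^2)^{[m]}\big),$$
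where the equality follows from (4). Let $M_k=\sum_{i\le k}F_i\zeta_i$, and let $\sigma$ be the first $k$ with $|M_k|>a$. Since $|M_k|^2$ is a submartingale, $E(|y|^2\mid\sigma<\infty)>a^2$ whenever $P(\sigma<\infty)>0$. By (5), $P(\sigma<\infty)<2^m\alpha=\alpha e^L$, so Lemma 3 applies.

On $\{\sigma=\infty\}$ we have $|y|\le a$. On $\{\sigma<\infty\}$,
$$y=M_{\sigma-1}+F_\sigma u_\sigma+U+V,$$
where $|M_{\sigma-1}|\le a$ and $|F_\sigma u_\sigma|^2\le\max_kc_k|F_k|_2^2\le s_\alpha$. Hence $|y|\le a+\sqrt{s_\alpha}+|U+V|$ almost surely, which gives (17).

Third, we prove (18). Take $\sigma=0$, $L=\ln(e/\alpha)$, and $\ell=L/(2m)$. Put $\nu_k=E|\zeta_k|^2$. The variable $X=z^\top\hat u_k$ satisfies $E_{k-1}X=0$, $E_{k-1}X^2\le\nu_k|z|^2$, and $|X|\le2\beta_k|z|$.

Where $2\beta_k|z|\le\ell$, we have $e^X\le1+X+e^\ell X^2/2$. Elsewhere, $X\le4\beta_k^2|z|^2/\ell$. Therefore Lemma 3 applies with $\gamma_k=8c_k/\ell+e^\ell\nu_k$. Since $\ell e^\ell\le e^{2\ell-1}\le\alpha^{-1/m}$,
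$$2L\gamma_k\le32m\,c_k+4m\,\alpha^{-1/m}\nu_k .$$
Together with $y=U+V$, this proves (18). ∎

**Lemma 5.** Let $\varrho$ be as in Theorem 2, and suppose that $|\zeta_k|^2\in\mathcal L^q$ for every $k$. Put $h=\sum_k\|\zeta_k\|_\varrho^2|F_k|_2^2$. If the $|\zeta_k|$ are identically distributed or $\varrho$ is a CVaR, put
$$s=\lambda_{\max}\Big(\sum_k\|\zeta_k\|_\varrho^2F_kF_k^\top\Big)\le h .$$
Otherwise, put $s=h$. If $\tau<\infty$, then

$$\|y\|_\varrho\le3\sqrt h+4.5\sqrt{\tau s}. \tag{19}$$

If every $E_{k-1}|\zeta_k|^2$ is deterministic, then, regardless of $\tau$,

$$\|y\|_\varrho\le\sqrt{5h}+\sqrt{48\tau_0s}. \tag{20}$$

*Proof.* If $\varrho$ is a CVaR, let $\mathcal M$ in (6) consist of one point mass. Every $\mu\in\mathcal M$ satisfies $\int h_\alpha\,d\mu\le h$. It also satisfies $\int s_\alpha\,d\mu\le s$. This is immediate for a CVaR. For identical distributions it holds because $c_k$ does not depend on $k$, and otherwise it follows from $s_\alpha\le h_\alpha$.

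Take $m=4\tau$ in (17), apply Minkowski's inequality in $\mathcal L^2(\mu)$, and take the supremum over $\mu$. Since $\varrho((|y|^2)^{[4\tau]})\le\frac1{16}\|y\|_\varrho^2$, we obtain
$$\|y\|_\varrho\le\tfrac14\|y\|_\varrho+\sqrt{5h}+\big(1+\sqrt{8\ln2}\big)\sqrt{\tau s}.$$
The left side is finite. Rearranging, with $\frac43\sqrt5<3$ and $\frac43(1+\sqrt{8\ln2})<4.5$, proves (19).

For (20), let $\Theta$ be uniform on $(0,1)$ and put $Z=\Theta^{-1/(2q)}$. Then $\|Z\|_q\le2$, and $\mathrm{CVaR}_\alpha(Z)\ge\alpha^{-1/(2q)}$ by (5). By (3), (6), and Hölder's inequality,
$$\int\alpha^{-1/(2q)}\,d\mu\le\varrho(Z)\le2K .$$
Since $\tau_0\ge2q$, Jensen's inequality gives $\int\alpha^{-1/\tau_0}\,d\mu\le(2K)^{2q/\tau_0}\le4$. Also, $s_1\le s$ by (7). Now take $m=\tau_0$ in (18), apply Minkowski's inequality in $\mathcal L^2(\mu)$, and take the supremum over $\mu$. ∎
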